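# Branch-and-Cut Complexity of Formulations for the Ordered Weighted Average Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Six standard formulations of the Ordered Weighted Average Spanning Tree Problem are compared by the size of their smallest branch-and-cut trees, allowing arbitrary split disjunctions and split cuts. For 29 of the 30 ordered pairs we prove either a polynomial simulation or a $2^{n^{\Omega(1)}}$ separation with two objectives. The resulting order differs from that of the linear relaxations. The Miller–Tucker–Zemlin model simulates the integral subtour and directed cut models, and can be superpolynomially better than both. The flow model is incomparable with all three. For some $\varepsilon>0$ it needs $2^{n^\varepsilon}$ nodes on a minimum spanning tree instance with 0/1 costs, even after any $2^{n^\varepsilon}$ cost-independent valid inequalities in the edge variables are added. The main tool is a lower bound for monotone real circuits that compute the matching number of a forest.

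**Keywords:** Combinatorial optimization, Ordered weighted average, Spanning trees, Branch-and-cut, Lower bounds.

## 1 Introduction

The Ordered Weighted Average Spanning Tree Problem (OWASTP) seeks a tree that minimizes a weighted sum of its sorted objective values. Galand and Spanjaard (2012) modeled it with a flow formulation. Fernández et al. (2017) proved it NP-complete on cactus graphs with two objectives, tested six tree models, and compared their linear relaxations. They observed that a model with a weaker relaxation may perform better, and they called for further improvements. We ask how much a change of model can gain, and how much reinforcing a model can achieve.

We allow every split disjunction and every split cut. This is the stabbing planes system of Beame et al. (2018). Dadush and Tiwari (2020) and Dey et al. (2023) proved lower bounds for it that rely on exponentially many constraints in the space of the integer variables. Gläser and Pfetsch (2024) obtained the first superpolynomial bounds for compact integer programs, namely clique–coloring systems and random formulas. They extended the interpolation method of Pudlák (1997) and Dash (2010). Bodur et al. (2017) showed that split cuts can be stronger in an extended space. For spanning trees, Pelleriti and Pokutta (2026) recently proved a near-cubic bound on the size of exact linear formulations. We know of no published classification of the tree models by branch-and-cut size.

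The contributions of this paper are:

1. to determine which of the six formulations simulates which, with one ordered pair left open;
2. to show that subexponentially many cost-independent inequalities in the edge variables cannot repair the flow model, even for one objective;
3. to give an unconditional branch-and-cut counterpart of the hardness result for cactus graphs; and
4. to prove a $2^{n^{\Omega(1)}}$ monotone lower bound for matching that holds on forests and for real gates.

The closest result to the last one is due to Cavalar et al. (2025). They proved a $2^{n^{1/3-o(1)}}$ bound for Boolean monotone circuits, using dense negative instances. Our exponent is much smaller, but our application needs forests.

Section 2 defines the problem and the trees. Section 3 presents the formulations, states the main results and proves the simulations. Section 4 proves the circuit bound, and Section 5 derives the separations. Section 6 concludes.

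## 2 Problem definition

Let $G=(V,E)$ be a connected graph with $n$ nodes. Let $C^1,\dots,C^p$ be non-negative integer cost vectors and let $\omega\in\mathbb R^p_+$. OWASTP asks for a spanning tree $x$ minimizing $\sum_j\omega_jC^{(j)}x$, where $C^{(1)}x\ge\dots\ge C^{(p)}x$ are the sorted objective values.

A formulation combines a tree model with the ordering block of Fernández et al. (2017). This block minimizes $\sum_j\omega_j\theta_j$ over $\theta_1\ge\dots\ge\theta_p\ge0$ and a permutation matrix $z$, subject to
$$C^ix\le\theta_j+M\Big(1-\sum_{j'\ge j}z_{ij'}\Big)\qquad\text{for all } i,j,$$
where $M$ is a large constant. We use two facts about it.

- **(O1)** If all $C^ix$ equal $\gamma$, then the identity matrix and $\theta=(\gamma,\dots,\gamma)$ are feasible.
- **(O2)** If $p=2$, then after branching on $z_{11}$ every point of the relaxation has value at least $\omega_1C^{(1)}x+\omega_2C^{(2)}x$.

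A *split* is a disjunction $d^\top v\le d_0\ \vee\ d^\top v\ge d_0+1$, with integer coefficients supported on the integer variables. A *branch-and-cut tree* has the linear relaxation at its root. Each inner node either branches on a split or adds a rational *cut* that is valid on both sides of some split. No leaf may contain a point whose value is below the optimum. The *size* of a tree is its number of nodes.

We write $F'\preceq F$, and say that $F$ *simulates* $F'$, if on every instance a tree for $F'$ yields a tree for $F$ that is larger by at most a factor polynomial in $n$ and $p$.

## 3 OWASTP formulations

### 3.1 Tree models

Fix a root $r$. Every model has binary edge variables with $x(E)=n-1$. Each edge gives two opposite arcs, and all arc variables are non-negative.

- $F^{cut}$ requires $x(\delta(W))\ge1$ for $\emptyset\ne W\subsetneq V$.
- $F^{sub}$ requires $x(E(W))\le|W|-1$ for the same sets.
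- $F^{km}$ (Martin, 1991) has, for each $j\in V$, arc variables with $q_{juv}+q_{jvu}=x_{uv}$. Their out-degree is $0$ at $j$ and $1$ at all other nodes.
- $F^{km2}$ keeps only $q_{uv}=q_{ruv}$ and adds the dicuts $q(\delta^+(W))\ge1$ for $\emptyset\neq W\subseteq V\setminus\{r\}$.
- $F^{mtz}$ (Miller et al., 1960) has binary arc variables with $y_{uv}+y_{vu}=x_{uv}$ and in-degree $1$ at each node other than $r$. Its labels satisfy $l_r=1$, $2\le l_v\le n$ for $v\ne r$, and $l_v\ge l_u+1-n(1-y_{uv})$.
- $F^{flow}$ (Gavish, 1983) has flows $\varphi_{uv},\varphi_{vu}\le(n-1)x_{uv}$ with net inflow $1$ at each node other than $r$.

The *tight* flow model also requires $\varphi_{uv}+\varphi_{vu}\le(n-2)x_{uv}$, with $n-1$ in place of $n-2$ on edges at $r$.

The models $sub$, $km$ and $km2$ project onto the spanning tree polytope (Magnanti and Wolsey, 1995; Fernández et al., 2017). The variables $q,l,\varphi$ are usually continuous. **Our results hold both under that convention and when all of them are declared integer.**

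### 3.2 Comparison of formulations

**Theorem 1.**

(a) *The following simulations hold:*
$$F^{cut}\preceq F^{sub}\preceq F^{km2}\preceq F^{km},\qquad F^{km2}\preceq F^{mtz},\qquad F^{cut}\preceq F^{flow}\preceq F^{km}.$$

(b) *Fix $p=2$ and $\omega_1>\omega_2\ge0$. For each of the pairs*
$$(sub,\,flow),\qquad(km2,\,sub),\qquad(flow,\,mtz),\qquad(mtz,\,km2)$$
*there is an infinite family of instances, of encoding length polynomial in $n$, on which the first formulation has trees of polynomial size and the second needs size $2^{n^{\Omega(1)}}$.*

(c) *For the same $p$ and $\omega$, there is such a family on cactus graphs on which all six formulations need size $2^{n^{\Omega(1)}}$.*

By transitivity, (a) gives 11 simulations, and (a) and (b) together exclude 18 others. The only undecided relation is $F^{mtz}\preceq F^{km}$. The first separation in (b) holds in a stronger form.

**Theorem 2.** *Let $\varepsilon=10^{-4}$ and let $n$ be large. Add to the tight flow model of $K_n$ any family of at most $2^{n^\varepsilon}$ inequalities in $x$ that are valid for all spanning trees. Then there is a 0/1 cost vector such that, when all $p\ge1$ objectives equal this vector and $\omega\neq0$, every branch-and-cut tree has size at least $2^{n^\varepsilon}$.*

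*Proof of Theorem 1(a).* Suppose that an integer linear map, preserving $x,z,\theta$, sends the relaxation of $F$ into that of $F'$. Then trees for $F'$ pull back to $F$.

This gives the first chain. For its last step, note that $q_r(\delta^+(W))=|W|-x(E(W))\ge1$ when $r\notin W$.

It also gives $F^{flow}\preceq F^{km}$. Orient each edge arbitrarily as $(u,v)$ and put
$$\varphi_{uv}=\sum_{j\ne r}q_{juv},\qquad\varphi_{vu}=(n-1)q_{ruv}.$$
The capacities hold. The net flow on every arc is $\sum_{j\neq r}(q_{juv}-q_{ruv})$, and the degree equations show that its $j$-th term is a unit flow from $r$ to $j$.

For the two remaining simulations we use Carathéodory's theorem. Each leaf and each cut of a tree is justified by polynomially many original constraints. It is therefore enough to derive any single missing constraint in polynomial size.

In $F^{flow}$, the side $x(\delta(W))\le0$ of a split is empty. Hence $F^{cut}\preceq F^{flow}$.

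In $F^{mtz}$, put $q_{uv}=y_{vu}$. Only the dicuts are missing, so we branch on $y(\delta^-(W))$ and refute the side where it is $0$. On that side, $\sum_{u\in W}y_{uv}=1$ for each $v\in W$. Suppose that $l_u\ge t$ has been derived for all $u\in W$. Fix $v\in W$, with neighbors $u_1,u_2,\dots$ in $W$, and derive successively
$$l_v\ge t+y_{u_1v}+\dots+y_{u_iv}.$$
This is a cut for the split on $y_{u_iv}$. If $y_{u_iv}=0$, it is the previous inequality. If $y_{u_iv}=1$, the other terms vanish and $l_v\ge l_{u_i}+1\ge t+1$. Thus $2|E|$ cuts raise $t$ by one, and $n$ rounds contradict $l\le n$. □

## 4 Monotone circuits for matchings in forests

A *monotone real circuit* has gates of fan-in two that compute arbitrary non-decreasing real functions. Let $m$ be a large integer, and put
$$w=\lfloor\sqrt m\rfloor,\qquad c=m^3,\qquad k=m^{900},\qquad N=m^{2700}.$$
Consider the complete bipartite graph with a set $I$ of $c$ *centers* and a set $T$ of $k$ *sinks* on one side, and a set $S$ of $N$ *supplies* on the other. We identify its subgraphs with their incidence vectors.

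**Theorem 3.** *A monotone real circuit that outputs $1$ on all matchings with $k+1$ edges, and $0$ on all forests with a vertex cover of size $k$, has more than $2^w/10$ gates.*

We remove a few inputs at each gate, as in Razborov (1985) and Garg et al. (2020). Lemma 1 below is the density-restoring partition of Göös et al. (2020). Its use with a parameter close to $1$ follows Coretti et al. (2018). In the lifting theorems of Garg et al. (2020) and Lovett et al. (2022), one player holds pointers into tables held by the other. Here each input must play both roles. Chattopadhyay et al. (2021) face a related difficulty for tree-like protocols.

### 4.1 Inputs and answers

Alice's input $a$ has a coordinate $a_v\in S$ for each $v\in I\cup T$. It also has a coordinate $a_h\in T$ for each $h$ in a set of $c-1$ *indices*. The sinks $a_h$ are her *sources*. The input is *valid* if all its values are distinct. Her graph $G_a$ joins $v$ to $a_v$ for every $v\in I\cup T$ that is not a source. It is a matching with $k+1$ edges.

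Bob's input $b$ has a coordinate $b_s=(i,t)\in(I\cup\{0\})\times T$ for each $s\in S$. A value with $i\ne0$ is an *arm*, and $b$ is *valid* if its arms have distinct sinks. His graph $G_b$ contains:

- the edges $si$ and $st$ for each arm $b_s=(i,t)$;
- the edge $st$ for each $b_s=(0,t)$ such that $t$ is on no arm.

This is a forest. The supplies on arms and the sinks not on arms form a vertex cover of size $k$.

Let $U$ denote the following product measure for either player. Alice's coordinates are uniform. In $b_s$ the sink is uniform. Independently, $i$ is uniform in $I$ with probability $m^{300}/N$, and is $0$ otherwise. Thus each particular arm has probability $m^{-603}/N$. By union bounds, both inputs are valid with probability $1-o(1)$.

An *answer* for $(a,b)$ is one of the following:

- **(A1)** a pair $(t,s)$ with $a_t=s$ such that the sink of $b_s$ is not $t$;
- **(A2)** a pair $(i,s)$ with $a_i=s$ such that $b_s\ne(i,a_h)$ for every $h$;
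- **(A3)** a triple $(s,i,t)$ such that $b_s=(i,t)$ is an arm, $a_t\ne s$ and $a_i\ne s$.

**Claim.** *Given an edge $vs\in G_a\setminus G_b$, the players can find an answer by exchanging $O(\log m)$ bits.*

*Proof.* If $v$ is a center, then (A2) holds. If $v=t$ is a sink and (A1) fails, then $t$ lies on an arm $b_{s'}=(i,t)$ with $s'\ne s$. If $a_i\ne s'$, we have (A3). Otherwise we have (A2), because $t$ is not a source. □

### 4.2 Spread sets

A *pattern* $\beta$ assigns values to $|\beta|$ coordinates of one player. We write $[\beta]$ for the set of inputs extending it, and $U(\beta)$ for the measure of that set. Patterns are *disjoint* if they use different coordinates, and juxtaposition denotes their union. All of Alice's patterns are *active*. A pattern of Bob is active if all its values are arms.

The *density* of $Z\subseteq[\xi]$ over $\xi$ is $U(Z)/U(\xi)$. A nonempty $Z$ is *$g$-spread* over $\xi$ if
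$$U(\beta\mid Z)\le g^{|\beta|}U(\beta)$$
for every active $\beta$ disjoint from $\xi$.

**Lemma 1.** *Let $Z\subseteq[\xi]$, $g>1$ and $0<\tau\le1$. Let $\mathcal A$ be a family of patterns disjoint from $\xi$ that contains the empty pattern and is closed under disjoint unions. Then $Z$ splits into a remainder of density less than $\tau$ and pieces $Z_j\subseteq[\xi\beta_j]$, with $\beta_j\in\mathcal A$, such that:*

(i) $U(\gamma\mid Z_j)\le g^{|\gamma|}U(\gamma)$ *for all $\gamma\in\mathcal A$ disjoint from $\beta_j$;*

(ii) *$Z_j$ has density at least $\tau g^{|\beta_j|}$ over $\xi\beta_j$, so $|\beta_j|\le\log_g(1/\tau)$;*

(iii) $\sum_jg^{|\beta_j|}U(\beta_j)\le1+\ln(1/\tau)$.

*Proof.* Start with $R_1=Z$. While $R_j$ has density at least $\tau$, take a largest $\beta_j\in\mathcal A$ with $U(\beta_j\mid R_j)\ge g^{|\beta_j|}U(\beta_j)$. Put $Z_j=R_j\cap[\beta_j]$ and $R_{j+1}=R_j\setminus Z_j$.

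Maximality gives (i), and the defining inequality gives (ii). The $j$-th term in (iii) is at most $U(Z_j)/U(R_j)$. This ratio is at most $\ln(U(R_j)/U(R_{j+1}))$, and for the last piece we bound it by $1$. □

Take $\mathcal A$ to be all active patterns disjoint from $\xi$. If $Z$ has no $g$-spread subset of density at least $\tau$, then every $\beta_j$ is nonempty. We call these patterns a *$(g,\tau)$-cover* of $Z$. By (iii), a cover satisfies
$$\sum_\beta\lambda^{|\beta|}U(\beta)\le\frac{\lambda}{g}\big(1+\ln(1/\tau)\big)\qquad(0<\lambda\le g).\tag{1}$$

The next lemma lets us impose values on a spread set while keeping it dense and almost as spread.

**Lemma 2.** *Let $|\xi|\le2m^2$, and let $Z\subseteq[\xi]$ be $g$-spread with $g\ge1$ and density $\delta\ge2^{-6m}$. Let $\nu$ be a distribution on patterns $e$ with $|e|\le m$, such that*
$$\nu(e\supseteq\gamma)\le m^{-4|\gamma|}U(\gamma)\quad\text{for every pattern }\gamma.\tag{2}$$
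*Then some $e$ in the support of $\nu$ is disjoint from $\xi$, and $Z\cap[e]$ has an $m^2g$-spread subset of density at least $\delta/10$ over $\xi e$.*

*Proof.* Apply Lemma 1 to $Z$ with all patterns disjoint from $\xi$, active or not, with parameter $2^{1/m}$ and $\tau=\delta/10\ge2^{-7m}$. We obtain pieces $Z_j$ with patterns $\kappa_j$ of size at most $7m^2$. Put $p_j=U(Z_j)/U(Z)$, so that $\sum_jp_j\ge0.9$.

Call $e$ *$j$-free* if it is disjoint from $\xi\kappa_j$. By (2), $e$ uses any given coordinate with probability at most $m^{-4}$. Hence it is $j$-free with probability $1-o(1)$. We estimate in two ways the quantity
$$\Lambda=\sum_jp_j\sum_{e\ j\text{-free}}\nu(e)\,\frac{U(e\mid Z_j)}{U(e)}.$$

*Lower bound.* Fix $j$, and let $P=U(\cdot\mid Z_j)$ on the coordinates outside $\xi\kappa_j$. Its relative entropy with respect to $U$ is at most $7m$. Assign these coordinates independently and uniformly to $m^2$ classes, and let $J$ be the first class. Relative entropy with respect to a product measure is superadditive. By Pinsker's inequality, the marginals $P_J$ and $U_J$ therefore have expected total variation distance $o(1)$.

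For an input $v$, define
$$\Phi=\sum_{e\ j\text{-free}}\nu(e)\,\frac{m^{2|e|}}{U(e)}\,\mathbf 1\big[e\text{ is supported on }J\text{ and }v\in[e]\big].$$
For random $J$ and $v\sim U$, its mean is $1-o(1)$. Two compatible patterns $e,e'$ contribute $\nu(e)\nu(e')m^{2|e\cap e'|}/U(e\cap e')$ to its second moment. So (2) gives
$$\mathbb E\,\Phi^2\le\sum_e\nu(e)\sum_{\gamma\subseteq e}m^{-2|\gamma|}\le(1+m^{-2})^m=1+o(1).$$
Thus $\mathbb E\min(\Phi,1)=1-o(1)$. The same holds for $v\sim P$, since $\Phi$ depends only on $J$ and $v_J$. The mean of $\Phi$ under $P$ is the inner sum in $\Lambda$. Hence $\Lambda\ge0.9-o(1)$.

*Upper bound.* Suppose that the conclusion fails. Then, for each $e$ in the support that is disjoint from $\xi$, the set $Z\cap[e]$ has an $(m^2g,\tau)$-cover over $\xi e$. Its remainder has measure less than $U(Z)U(e)/10$. All remainders together contribute at most $0.1$ to $\Lambda$.

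Let $\beta$ belong to the cover for $e$. If $e$ is $j$-free, $\beta$ is compatible with $\kappa_j$, and $\beta'=\beta\cap\kappa_j$, then Lemma 1(i) gives
$$U(e\beta\mid Z_j)\le2^{1+|\beta|}\,U(e)\,U(\beta\setminus\beta').$$
The pieces with a given $\beta'$ lie in $Z\cap[\beta']$. Their weights $p_j$ therefore sum to at most $g^{|\beta'|}U(\beta')$. Summing over $\beta'\subseteq\beta$ yields
$$\sum_{j:\ e\ j\text{-free}}p_j\,\frac{U(e\beta\mid Z_j)}{U(e)}\le2(4g)^{|\beta|}U(\beta).$$
By (1), the sum of these bounds over the cover is at most $56/m$. Thus $\Lambda\le0.1+o(1)$, a contradiction. □

### 4.3 Short protocols

A *condition* is a pair $(\xi,\zeta)$ of patterns for Alice and Bob with the following properties.

- The map $v\mapsto\xi_v$ is a bijection from the fixed centers and sinks to the supplies fixed by $\zeta$.
- If $\xi_t=s$ for a sink $t$, then $\zeta_s$ has sink $t$.
- If $\xi_i=s$ for a center $i$, then $\zeta_s=(i,\xi_h)$ for a fixed index $h$.

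Put $g_A=m^{120}$ and $g_B=m^{592}$. A set of valid inputs is *large* over a pattern if it has density at least $2^{-m}$ and is $g_A$-spread (for Alice) or $g_B$-spread (for Bob).

**Lemma 3.** *Let $(\xi,\zeta)$ be a condition with $|\xi|\le m$, and let $X$ and $Y$ be large over $\xi$ and $\zeta$. No deterministic protocol with at most $m$ bits outputs an answer for every pair in $X\times Y$.*

*Proof.* We descend through the protocol, shrinking $X,Y$ and extending the condition. After $j$ bits we maintain that:

- $|\zeta|\le|\xi|\le m+jm$;
- both densities are at least $2^{-m-5j}$;
- one set is $g$-spread and the other is $m^3g$-spread, where $g$ denotes the parameter $g_A$ or $g_B$ of the set's owner.

Follow the speaker's more likely bit. This at most halves a density and at most doubles a spread parameter. We then treat the set that is now $2m^3g$-spread. We partition it by Lemma 1, with $\tau$ equal to half its density, and draw a piece with probability proportional to its measure. The pattern $\beta$ of the piece has size at most $m$. It will determine a pattern $e$ for the other player, whose distribution we call $\nu$.

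*Case 1: the set is $Y$.* Use active patterns and parameter $g_B$, so that every piece is $g_B$-spread. Let $e$ set $a_t=s$ for each arm $\beta_s=(i,t)$. These sinks are distinct by validity. The pieces cover half of $Y$, and there are $c$ choices for each $i$. So for nonempty $\gamma$,
$$\nu(e\supseteq\gamma)\le2\big(c\cdot2m^{595}\cdot m^{-603}/N\big)^{|\gamma|}\le m^{-4|\gamma|}U(\gamma).$$

*Case 2: the set is $X$.* Use parameter $\sqrt{g_A}$ and the patterns that fix at least as many indices as centers.

Each piece is $g_A$-spread. Indeed, suppose that $\gamma$ fixes no more centers than there are free indices. Add at most $|\gamma|$ indices to it, apply Lemma 1(i), and sum over their values. Any other $\gamma$ has size more than $c-1-2m^2>6m$, and the density bound suffices.

Pair the centers $i$ of $\beta$ with distinct indices $h$ of $\beta$. Let $e$ set $b_{\beta_i}=(i,\beta_h)$ for these pairs, and $b_{\beta_t}=(0,t)$ for the sinks $t$ of $\beta$. These supplies are distinct by validity. Put $g'=2m^{123}$. If $\gamma$ has $j_1$ non-arms and $j_2$ arms, then
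$$\nu(e\supseteq\gamma)\le2\Big(\frac{g'}{N}\Big)^{j_1}\Big(\frac{c\,g'^2}{Nk}\Big)^{j_2}.$$
A non-arm has probability at least $1/(2k)$ and an arm has probability $m^{-603}/N$. So (2) holds again.

In both cases, apply Lemma 2 to the other player's set, which is $2g$-spread. Keep the resulting subset and a piece that produces the resulting $e$. Adding $\beta$ and $e$ gives a condition, and all invariants are restored.

At a leaf, a single answer must be correct for all remaining pairs. An answer (A1) or (A2) specifies one of Alice's values, and an answer (A3) specifies an arm. By spreadness, that coordinate must be fixed. But the definition of a condition excludes an answer at a fixed coordinate. □

### 4.4 Compressing protocols

Let $X,Y$ be sets of valid inputs, and let $f$ assign a real number to each of them. A protocol *serves* $f$ if it outputs only correct answers, and outputs one whenever $f(a)>f(b)$.

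**Lemma 4.** *Suppose that a protocol with at most $m$ bits serves $f$ on $X\times Y$. After deleting sets of measure at most $2^{1-w}$ from $X$ and from $Y$, a protocol with $O(w\log m)$ bits serves $f$.*

*Proof.* For each condition $\pi=(\xi,\zeta)$ with $|\xi|\le16w$, let $\sigma_\pi$ be the least element of $\{-\infty\}\cup f(X)$ such that
$$X_\pi=\{a\in X\cap[\xi]:f(a)>\sigma_\pi\}$$
has no large subset. Then $Y_\pi=\{b\in Y\cap[\zeta]:f(b)<\sigma_\pi\}$ has none either. This is clear if $\sigma_\pi=-\infty$. Otherwise $\{a\in X\cap[\xi]:f(a)\ge\sigma_\pi\}$ has a large subset, and Lemma 3 applies.

Fix a $(g_A,2^{-m})$-cover of $X_\pi$ and a $(g_B,2^{-m})$-cover of $Y_\pi$. There are $2^{O(w\log m)}$ conditions, so all the remainders together have measure at most $2^{-w}$ on each side. Delete them.

*The protocol.* Start from the empty condition, and at a condition $\pi$ proceed as follows.

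1. If $f(a)>\sigma_\pi$, Alice announces a pattern $\beta$ of her cover that $a$ extends. For each center or sink $v$ in $\beta$, Bob reveals $b_{a_v}$. For each center, Alice also names an index $h$ such that $a_h$ is the sink of that value. Either an answer (A1) or (A2) appears, or these entries extend $\pi$ to a condition.
2. Otherwise, if $f(b)<\sigma_\pi$, Bob announces a pattern $\beta$ of his cover that $b$ extends. For each arm $\beta_s=(i,t)$, Alice reports either $a_t=s$, or $a_i=s$ together with an index $h$ with $a_h=t$. If she cannot, there is an answer (A3) or (A2). Otherwise these entries extend $\pi$ to a condition.
3. Otherwise $f(a)\le f(b)$, and the protocol stops.

Let $A$ and $B$ be the total sizes of the patterns announced by Alice and Bob. Alice *gives up* if her announcement would make $A>w$, and Bob gives up if his would make $B>7w$. Thus $|\xi|\le2A+2B\le16w$ throughout, and $O(w\log m)$ bits are sent. We delete every input whose owner gives up against some input of the other player. It remains to bound the measure of these inputs.

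A *history* is a sequence of announcements and resulting conditions that occurs for some pair of inputs. Two counting facts follow from the description above.

- After an announcement $\beta$ of Alice, any one input of either player is compatible with at most $(c+1)^{|\beta|}$ resulting conditions.
- An announcement $\beta$ of Bob has at most $c^{|\beta|}$ resulting conditions $(\xi',\zeta\beta)$. Each satisfies $U(\xi')\le U(\xi)N^{-|\beta|}=U(\xi)U(\beta)m^{603|\beta|}$.

*Alice's loss.* Give a history the weight $\psi=U(\xi)m^{113A-16B}$. Below, $\sum^A$ and $\sum^B$ run over the two covers at its last condition. By (1), its one-step extensions have total weight at most
$$\psi\sum\nolimits^A\big((c+1)m^{113}\big)^{|\beta|}U(\beta)+\psi\sum\nolimits^Bm^{590|\beta|}U(\beta)\le\psi/2.$$
So all histories together weigh at most $2$. Since $B\le7w$, the inputs on which Alice gives up at this history have measure at most
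$$U(\xi)\sum\nolimits^A_{A+|\beta|>w}U(\beta)\le\psi\,m^{112w-113w}\sum\nolimits^Am^{113|\beta|}U(\beta)\le\psi\,m^{-w}.$$

*Bob's loss.* Use the weight $\psi'=U(\zeta)m^{450B}N^{-A}$. Every pattern of Alice has $U(\beta)\ge N^{-|\beta|}$. So the one-step extensions weigh at most
$$\psi'\sum\nolimits^A(c+1)^{|\beta|}U(\beta)+\psi'\sum\nolimits^B(c\,m^{450})^{|\beta|}U(\beta)\le\psi'/2.$$
In the same way as before, the inputs on which Bob gives up at this history have measure at most $\psi'N^wm^{-3150w}\le\psi'm^{-w}$.

Each player therefore loses a further measure of at most $2m^{-w}\le2^{-w}$. □

*Proof of Theorem 3.* Start with all valid inputs and process the gates in topological order. We evaluate each gate on $G_a$ and on $G_b$, and keep for it a serving protocol with $O(w\log m)$ bits. Input gates have one by the Claim.

If an inner gate is larger on $G_a$ than on $G_b$, then so is one of its two predecessors. Running their protocols one after the other thus serves the gate with at most $m$ bits. Lemma 4 restores the bound $O(w\log m)$, with a constant that does not depend on the gate.

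With at most $2^w/10$ gates, the final sets have measure at least $1/2$. They are therefore large over the empty condition. The protocol of the output gate finds an answer for every pair, contradicting Lemma 3. □

## 5 Separating the formulations

### 5.1 From circuits to trees

We use Theorem 4 of Gläser and Pfetsch (2024), which states the following. Consider an infeasible system
$$A_1u+D_1g\le f_1,\qquad A_2u'+D_2g\le f_2$$
with integer data and $d$ binary variables $(u,u',g)$, where $D_1\ge0$ and $D_2\le0$. Suppose that it has a branch-and-bound refutation with general splits and $t$ leaves. Then a monotone real circuit of size
$$50(d+1)^2t^2\big[(d+2)^2\log(10d^3+3)\big]^{\log((4d+5)t)}$$
separates the vectors $g$ for which the first subsystem is solvable from those for which the second is. The bound does not depend on the number of constraints.

**Lemma 5.** *Let $n$ and $m$ be polynomially related. Suppose that valid inputs are assigned integer vectors $A(a)$ and $B(b)$, of polynomial bit length, in the variable space of a formulation. Suppose also that, for any distributions on valid inputs with $\mathbb E\,G_a\le\mathbb E\,G_b$, the point $\mathbb E\,A(a)+\mathbb E\,B(b)$ lies in the relaxation and has value below the optimum. Then every branch-and-cut tree has size $2^{\Omega(\sqrt m/\log n)}$, even if all variables are integer.*

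*Proof.* Let $P$ be the convex hull of the 0/1 vectors consisting of a binary code of $A(a)$ followed by $G_a$. Define $Q$ likewise for Bob. Consider the system
$$(u,g')\in P,\qquad(u',g'')\in Q,\qquad g'\le g\le g''.$$
It has the required form and polynomially many variables. Decoding $u$ and $u'$ and adding the results is an integer affine map. Under this map the tree pulls back to a refutation of the system.

Each cut can be replaced by two branchings. Scale the cut to integer coefficients and branch on it, with its right-hand side rounded down. On the violating side, branch on the split that justified the cut. Both new leaves are empty.

A tree of size $t$ thus gives a circuit of size $2^{O(\log n\log(nt))}$ that separates all $G_a$ from all $G_b$. It outputs $1$ on the former, since the side containing them is closed upwards. The proof of Theorem 3 uses only these inputs, so its bound applies. □

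### 5.2 The flow model

*Proof of Theorem 2.* Put $m=\lfloor n^{1/4000}\rfloor$ and $K=4k$, so that $n\ge10NK$. Give the nodes other than $r$ the following roles:

- one node $r'$, the centers, the sinks and the supplies;
- $k$ *private leaves* for each center;
- paths $P_0,\dots,P_{c-1}$ of $k$ nodes each, where $P_1,\dots,P_{c-1}$ correspond to Alice's indices;
- $N-k-1$ stars of $K$ nodes each;
- *fillers*, which are all the remaining nodes.

By Carathéodory's theorem, each added inequality follows from the cardinality equation, non-negativity and at most $n^2$ subtour inequalities. Let $\mathcal W$ collect the node sets of all these subtour inequalities.

Assign the roles at random. A given set contains a given path and misses all private leaves of a given center with probability at most $\binom{2k}{k}^{-1}$. Since $|\mathcal W|\,c^2<2^k$, we can fix the roles so that
$$\text{no }W\in\mathcal W\text{ contains a path }P_h\text{ and misses all private leaves of some center.}\tag{3}$$

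Give cost $0$ to the $k+1$ edges of the cycle formed by $r$ and $P_0$, and cost $1$ to all other edges. A minimum spanning tree costs $n-1-k$.

*Bob's edges.* Start with $G_b$. Attach to each center its private leaves, and then fillers until its component has exactly $K$ nodes. Include the paths, and join their first nodes and $r'$ to $r$. Join every other component outside the stars to $r'$ by one edge. This gives a forest with $c+1$ components that spans the nodes outside the stars. Finally, add the edge from the last node of $P_0$ to $r$.

*Alice's edges.* Take the edges of the stars. Join the hubs of the stars bijectively to the $N-k-1$ supplies not matched by $G_a$. For each index $h$, join the last node of $P_h$ to the source $a_h$.

No edge is ever used by both players. If the stars have $n_*$ nodes in total, Bob has $n-n_*-c$ edges and Alice has $n_*+c-1$. Their union thus has $n-1$ edges. It contains the whole cycle, so it costs $n-2-k$.

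*Alice's flow.* She sends $K$ units from $r$ along $P_h$ to each source $a_h$. She also sends $K$ units from each supply to its partner in $G_a$, or into its star, where each node absorbs one unit. Her net inflow is $K$ at centers and sinks, $-K$ at supplies, $1$ at star nodes, and $0$ at all other nodes except $r$.

*Bob's flow.* He must provide net inflow $1-K$ at centers and sinks, $1+K$ at supplies, and $1$ at the other nodes of his forest except $r$. In the component of a center with $j$ arms, these demands sum to
$$K-K(1+j)+Kj=0.$$
Hence they can be routed on his forest. The edge $rr'$ carries $n-1-(c-1)K-ck$ units, and every other edge carries at most $2NK$. All these amounts are at most $n-2-K$.

Let $A(a)$ and $B(b)$ record these edges and flows, and include in $B(b)$ the constant ordering variables given by (O1). Take expectations with $\mathbb E\,G_a\le\mathbb E\,G_b$. The equations and the bounds on $x$ hold.

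On any edge $e$, Bob's expected flow is at most $(n-2-K)x_e$. Alice's is at most $Kx_e$. This is immediate on her own edges and on the paths. On the edges of the bipartite graph it follows from $\mathbb E\,G_a\le\mathbb E\,G_b$. So the tight capacities hold.

It remains to check the subtour inequalities for $W\in\mathcal W$. By convexity, it suffices to consider one pair $(a,b)$. Suppose that the union of their edges has at least $|W|$ edges inside $W$. Then $W$ contains a cycle of the union. Every such cycle passes through $r$ and through a whole path $P_h$.

Contracting $W$ leaves $n-|W|+1$ nodes and at most $n-|W|-1$ edges. Some component of the union is therefore disjoint from $W$. It does not contain $r$, so it contains a center and all its private leaves. This contradicts (3).

Lemma 5 now gives size $2^{\Omega(\sqrt m/\log n)}\ge2^{n^\varepsilon}$. □

For $p=2$, the formulation $F^{sub}$ solves these instances with one branching, by (O2) and integrality. This proves the first separation in Theorem 1(b).

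**Remark 1.** If no inequalities are added, $P_0$ may have just two nodes. Thus even a triangle inequality $x_{uv}+x_{vt}+x_{tu}\le2$ has no polynomial-size derivation in the flow model.

### 5.3 The remaining separations

The idea is that an auxiliary variable of one model can represent a product of two edge variables while those of another model cannot. The use of products to shorten proofs goes back to Lovász and Schrijver (1991).

A *gadget* is a graph with an entry, an exit, and four spanning trees. Their incidence vectors depend affinely on two bits $\alpha,\beta$, which are the values of two designated edges. In the first three gadgets below, $o$ is both the entry and the exit.

- $\Gamma_0$ has $x_{ou}=x_{ou'}=1$, $x_{uv}=\alpha$, $x_{ov}=1-\alpha$, $x_{u'v'}=\beta$ and $x_{ov'}=1-\beta$.
- $\Gamma_1$ has $x_{tu}=1$, $x_{ot}=\alpha$, $x_{ov}=1-\alpha$, $x_{uv}=\beta$ and $x_{tv}=1-\beta$.
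- $\Gamma_2$ has $x_{ot}=1$, $x_{tu}=\alpha$, $x_{ou}=1-\alpha$, $x_{uv}=\beta$ and $x_{ov}=1-\beta$.
- $\Gamma_3$ has four Hamiltonian paths from the entry $o_0$ to the exit $o_4$. Start with $o_0o_1o_2o_3o_4$. Insert a node $t$ into $o_0o_1$ if $\alpha=1$, and into $o_2o_3$ otherwise. Insert a node $u$ into $o_1o_2$ if $\beta=1$, and into $o_3o_4$ otherwise.

*The instances.* On the bipartite graph of Section 4, consider the following system in 0/1 variables:
$$\sum_e\mu_e=k+1,\qquad\sum_v\gamma_v=k,\qquad\sum_{e\ni v}\mu_e+\lambda_v=1,\qquad\gamma_u+\gamma_v-\mu_{uv}=\lambda_{uv}+\lambda'_{uv}.\tag{4}$$
It asks for $k$ nodes covering a matching with $k+1$ edges, so it is infeasible.

Fix a gadget. Take one copy for each variable of (4), with $\alpha$ representing that variable and $\beta=0$. Take one more copy for each incidence $v\in e$, with $\alpha=\mu_e$ and $\beta=\gamma_v$. Form a chain by joining each exit to the next entry with a bridge, and let $r$ be the first entry.

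Let $A_jx=b_j$, $j=1,2,\dots$, list the equations (4), starting with the first, followed by the equations that:

- impose the stated values of the bits;
- restrict each copy to its four trees;
- set each bridge to $1$.

Choose an integer $D>2\max_j\max_{x\in[0,1]^E}|A_jx-b_j|$, and put
$$h(x)=\sum_jD^{j-1}(A_jx-b_j)=f^\top x-f_0.$$
An integer $x$ has $h(x)=0$ only if it satisfies all the equations, which no tree does. A covered matching with $k$ edges gives a tree with $h=-1$.

Define $C^1_e$ and $C^2_e$ as $L\pm((n-1)f_e-f_0)$, with an integer $L$ large enough to make them positive. When $x(E)=n-1$, the ordered weighted average equals
$$(n-1)\big((\omega_1+\omega_2)L+(\omega_1-\omega_2)|h(x)|\big).$$
The optimum therefore has $|h|=1$.

*Lower bounds.* Call a model *affine* on a gadget if its variables along the chain can be chosen as integer affine functions of the bits, feasible for every 0/1 choice of bits. This holds in the following cases.

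- The model $sub$ is affine on $\Gamma_1$, since it has no auxiliary variables.
- The model $km2$ is affine on $\Gamma_3$, since each edge always has the same direction when it is used.
- The model $mtz$ is affine on $\Gamma_0$ and $\Gamma_2$. Directions are again fixed, and one fixed numbering of the nodes serves as labels.
- The model $km$ is affine on $\Gamma_0$. The orientation of a triangle towards any node depends only on the bit of that triangle.

Given $(a,b)$, let $\mu=G_a$ and let $\gamma$ be Bob's vertex cover of size $k$. Put
$$\lambda_v=1-\sum_{e\ni v}\mu_e,\qquad\lambda_{uv}=\max(\gamma_u,\gamma_v)-\mu_{uv},\qquad\lambda'_{uv}=\min(\gamma_u,\gamma_v).$$
Each bit is then a function of $a$ plus a function of $b$, and (4) holds. If $\mathbb E\,G_a\le\mathbb E\,G_b$, all expected bits lie in $[0,1]$. In an affine model, convexity and (O1) turn them into a point of the relaxation with $h=0$. Lemma 5 therefore gives size $2^{n^{\Omega(1)}}$.

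This proves the remaining lower bounds in Theorem 1(b). The chain for $\Gamma_0$ is a cactus, and every formulation is simulated by $F^{km}$ or $F^{mtz}$. So Theorem 1(c) follows as well.

*Upper bounds.* Branch on $z_{11}$ and on $h$. By (O2), only the case $h=0$ remains. There the equations $A_jx=b_j$ follow with two cuts each, from the last to the first: by the choice of $D$, a residual of absolute value at least $1$ in the leading term forces $h\neq0$.

An inequality $\Psi\le0$ in the tree variables that holds on the four faces $(\alpha,\beta)\in\{0,1\}^2$ of one copy can be derived with three cuts. Indeed, the tree variables range over a polytope. For large $\Lambda$, both $\Psi\le\Lambda\beta$ and $\Psi\le\Lambda(1-\beta)$ therefore hold on each of the faces $\alpha=0$ and $\alpha=1$. They are cuts for the split on $\alpha$, and then $\Psi\le0$ is a cut for the split on $\beta$.

On any of these four faces, each tree edge of the copy is the only edge with positive value across some cut. The side $W$ of this cut that does not contain $r$ has $x(E(W))=|W|-1$. Summing the degree or flow equations over $W$ determines the orientation or net flow of the edge. The same applies to the bridges. Consequently, the following expression $\rho$ equals $\alpha\beta$ on all four faces:

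| Gadget | Model | $\rho$ |
|---|---|---|
| $\Gamma_1$ | $km2$ | $q_{vu}$ |
| $\Gamma_2$ | $flow$ | $\varphi_{tu}-\varphi_{ut}-\alpha$ |
| $\Gamma_3$ | $mtz$ | $l_u-l_{o_0}-5+3\beta$ |

For the last row, first derive $l_{o_4}-l_{o_0}\ge6$ in every copy. The bridges and the bounds $l_r=1$ and $l\le n$ then fix all entry and exit labels. On each face, this fixes the other labels of the copy.

For the copy of an incidence $v\in e$, we can now derive
$$\max(0,\mu_e+\gamma_v-1)\le\rho_{e,v}\le\min(\mu_e,\gamma_v).$$
A split on $\mu_e$ gives $\mu_e\le\rho_{e,u}+\rho_{e,v}$ for $e=uv$. A split on $\gamma_v$ gives $\sum_{e\ni v}\rho_{e,v}\le\gamma_v$. Summing yields $k+1\le k$, so the node is closed. The tree has polynomial size, which completes the proof of Theorem 1. □

## 6 Conclusions

The strength of the linear relaxation does not determine the branch-and-cut complexity of OWASTP formulations. The three integral models have the same relaxation bound but form a strict hierarchy. The Miller–Tucker–Zemlin model lies strictly above two of them. The flow model can outperform those two and the Miller–Tucker–Zemlin model, yet it remains superpolynomially weak on ordinary spanning trees after any reinforcement covered by Theorem 2.

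These are worst-case statements about smallest trees, with exponents that we have not optimized. The instances of Section 5.3 use exponentially large costs. Theorem 2 does not cover subtour inequalities separated for the given cost vector, which solve its instances at once. We leave open whether Martin's formulation simulates the Miller–Tucker–Zemlin formulation.
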